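# Counting the variables of a principal component: accuracy 1/n! from n high-dimensional observations

Claude

*Autonomous unpublished manuscript*

> A sparse principal component analysis is often summarized by the number of variables that account for a given share of a principal component (PC) direction. We ask how accurately this number can be determined when the dimension diverges and the sample size $n$ is fixed. In this setting the variables themselves cannot in general be identified, and the count returned by automatic sparse PCA can be too small by an unbounded factor. We consider one dominant component and allow each variable its own unknown noise distribution. For continuously distributed scores, we show that an even power sum of the PC direction can be estimated consistently if and only if its degree is less than $n!$. We also show that the minimax error for the cumulative contribution ratio is of exact order $1/n!$. In a two-class mixture, $n!$ is replaced by a binomial coefficient. The estimator permutes the weights of one linear combination of the observations. The lower bound is built from the Lagrange resolvent of the score vector.

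## 1. Introduction

In high-dimensional, low-sample-size (HDLSS) asymptotics, the dimension $d$ diverges and the sample size $n$ stays small. Sample PC directions can then be asymptotically orthogonal to their targets (Jung and Marron, 2009). Shen, Shen and Marron (2013) restored consistency at fixed $n$ by thresholding, when the nonzero loadings diverge. For bounded loadings, Yata and Aoshima (2025) proposed automatic sparse PCA (A-SPCA) and shrinkage PC directions. They proved consistency when $(\log d)/n\to0$ and the sorted loadings have a gap. Gurdogan and Shkolnik (2026) studied which measures of alignment between sample and population directions are recoverable at fixed $n$. Here we study what a fixed sample reveals about the sparsity of the population direction.

Let $X=(x_1,\dots,x_n)$ be a $d\times n$ data matrix, and let $h=(h_{(1)},\dots,h_{(d)})^T$ be the direction of the first component. Sort its elements as $h_{\max}=|h_{o(1)}|\ge\dots\ge|h_{o(d)}|$ and define

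$$\Omega(k)=\sum_{s=1}^k h_{o(s)}^2,\qquad k_\omega=\min\{k:\Omega(k)\ge\omega\},\qquad M_p=\sum_{j=1}^d h_{(j)}^p .$$

Thus $\Omega(k)$ is the cumulative contribution ratio, and $k_\omega$ is the number of variables in the shrinkage PC direction with ratio $\omega$. For a microarray dataset with $d=12625$ and $n=66$, Yata and Aoshima (2025) reported the counts $17$, $52$ and $381$ for $\omega=0.1$, $0.2$ and $0.5$. Such counts are obtained by selecting variables. We ask whether one can count the variables when the sample is far too small to select them.

Related problems suggest that $n$ observations yield about $n$ moments, and hence an error of order $1/n$. This is the exact answer for a large population of binomial parameters (Tian, Kong and Valiant, 2017); see Lee and Kennedy (2026) for smooth populations. In random coefficient regression (Beran and Hall, 1992), a regressor with $n$ support points identifies the moments of order less than $n$ (Hermann and Holzmann, 2023, Proposition 2).

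More can be obtained with further structure. Brennan, Vinayak and Jamieson (2020) count effects that cannot be located, using a known noise family. Arellano and Bonhomme (2012) identify the whole distribution of the coefficients when the errors are conditionally independent of them. Botosaru and Powell (2026) use regressors that vary between units. In PCA, however, all variables share one score vector, and the noise distribution of a variable may be related to its loading in any way.

We show that for continuously distributed scores the correct order is $1/n!$. Our contributions are the following.

**(I)** We estimate $M_p$ consistently for every even $p<n!$. We also estimate $\Omega(k)$ with asymptotic error at most $4\pi k^{1/2}h_{\max}/(n!-1)$, without a sparsity or gap condition.

**(II)** We prove that no even power sum of degree $p\ge n!$ can be estimated consistently, and that the order $1/n!$ cannot be improved. Both statements hold even if the scores are observed.

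Section 2 gives the model and explains why selection fails. Section 3 presents the estimators, and Section 4 the lower bounds. Section 5 treats the two-class mixture. All proofs are in the Appendix.

## 2. Preliminary

Throughout, $n\ge3$ is fixed and limits are taken as $d\to\infty$.

### 2.1 Strongly spiked eigenstructure

We consider the model

$$x_i=\mu+z_i\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The scores $z_i$ are i.i.d. with mean $0$ and variance $1$, and their distribution does not depend on $d$. The noise vectors $\varepsilon_i=(\varepsilon_{i(1)},\dots,\varepsilon_{i(d)})^T$ are i.i.d. with mean $0$ and covariance matrix $\Psi$, and are independent of $z=(z_1,\dots,z_n)^T$. The vectors $\mu$, $\beta$ and $z$ and both distributions are unknown.

Put $\lambda=\|\beta\|^2$ and $h=\beta/\|\beta\|$. We use the following conditions.

**(C-i)** $\lambda\to\infty$ and $\max_j|\beta_{(j)}|=O(1)$.

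**(C-ii)** Either (a) the distribution of $z_i$ has no atoms, or (b) $\sum_j|\beta_{(j)}|=O(\lambda)$.

The loadings are bounded whenever the variables have bounded variances. Under (C-i), condition (b) holds if $O(\lambda)$ loadings are nonzero.

Let $N$ be the number of distinct rearrangements of $z$. If the distinct scores occur $n_1,n_2,\dots$ times, then

$$N=\frac{n!}{n_1!\,n_2!\cdots}.$$

In case (a), $N=n!$ with probability one.

### 2.2 Assumptions on the noise distribution

**(A-i)** $\max_jE|\varepsilon_{i(j)}|^p=O(1)$ for each positive integer $p$.

**(A-ii)** There is a sequence $\rho\to0$ such that, for each positive integer $p$,

$$\sum_{j,j'}\big|\mathrm{Cov}(\varepsilon_{i(j)}^p,\varepsilon_{i(j')}^p)\big|=O(\rho^2\lambda^2).$$

The noise may be skewed and correlated, and its marginal distributions may all differ. For independent coordinates satisfying (A-i), assumption (A-ii) holds with $\rho=d^{1/2}/\lambda$ as soon as $\lambda/d^{1/2}\to\infty$.

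**Remark 1.** The assumptions give $\mathrm{tr}(\Psi^2)=O(\rho^2\lambda^2)$. Hence $\Sigma=\beta\beta^T+\Psi$ follows the strongly spiked eigenvalue model of Aoshima and Yata (2018). By the Davis–Kahan theorem, its first eigenvector is within $O(\rho)$ of $\pm h$. The contribution ratios of the two vectors therefore differ by $O(\rho)$, uniformly in $k$.

### 2.3 Counting by the noise-reduction method

Let $P_n=I_n-1_n1_n^T/n$ and $S_D=(n-1)^{-1}P_nX^TXP_n$. Let $\hat\lambda$ be the largest eigenvalue of $S_D$, with unit eigenvector $\hat u$. The noise-reduction estimators of Yata and Aoshima (2012) are

$$\tilde\lambda=\hat\lambda-\frac{\mathrm{tr}(S_D)-\hat\lambda}{n-2},\qquad \tilde h=\{(n-1)\tilde\lambda\}^{-1/2}X\hat u .$$

The count $\tilde k_\omega$ of Yata and Aoshima (2025) is the smallest number of elements of $\tilde h$ whose squares sum to at least $\omega$. A-SPCA is the case $\omega=1$.

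When $N\ge2$, write $u=P_nz/\|P_nz\|$ and $L=\lambda\|P_nz\|^2$. The estimators of $M_p$ and $\Omega$ below do not require knowledge of the sign of $\hat u$, so we take $\hat u^Tu\ge0$. The first proposition is the standard HDLSS description of $S_D$.

**Proposition 1.** *Assume (A-i), (A-ii) and (C-i). Given $z$ with $N\ge2$, we have $(n-1)\tilde\lambda=L\{1+O_P(\rho)\}$ and $\hat u=u+O_P(\rho)$.*

**Proposition 2.** *Let $\varepsilon_i\sim N_d(0,I_d)$, and condition on $z$ with $N\ge2$.*

*(i) If (C-i) holds, $\lambda/d^{1/2}\to\infty$ and $\lambda/d\to0$, then $\tilde k_\omega/k_\omega=o_P(1)$ for each $\omega\in(0,1]$.*

*(ii) If the $\beta_{(j)}$ are drawn independently from the Bernoulli distribution with mean $q$, where $q\to0$ and $dq\to\infty$, then every unit vector $\check h$ computed from $(X,z)$ satisfies $\check h^Th=o_P(1)$.*

Thus the normalized scores are recovered, whereas the variables are not.

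## 3. Permutation methodology

### 3.1 Estimation of the power sums

Draw $\tau_1,\dots,\tau_n$ independently from $N(0,1)$. In case (a) of (C-ii), set

$$w=(\tau_1,-\tau_1,\tau_2,-\tau_2,\dots)^T\in\mathbb R^n,$$

with last element $0$ if $n$ is odd. Otherwise, set $w=P_n(\tau_1,\dots,\tau_n)^T$. The results of this section hold conditionally on $(z,w)$, for almost every value with $N\ge3$.

For a permutation $\sigma$, let $w_\sigma=(w_{\sigma(1)},\dots,w_{\sigma(n)})^T$. Since $w^T1_n=0$,

$$Xw_\sigma=(w_\sigma^Tz)\,\beta+\sum_{i=1}^n w_{\sigma(i)}\varepsilon_i . \tag{3.1}$$

The distribution of the last term does not depend on $\sigma$. Hence the expected $p$th power sum of $Xw_\sigma$ is a single polynomial of degree $p$ evaluated at $w_\sigma^Tz$, and its leading coefficient is $\sum_j\beta_{(j)}^p$. We observe this polynomial at $N$ points. The vectors $Xw_\sigma$ are strongly dependent, but this does no harm, because the averaging is over the variables.

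We use a tolerance $\xi$ satisfying

**($\star$)** $\xi\to0$ and $\rho/\xi\to0$.

For example, $\xi=1/\log d$ works whenever $\rho=O(d^{-c})$ for some $c>0$.

Sort the $n!$ numbers $\hat a_\sigma=w_\sigma^T\hat u$, and split the list at every gap larger than $\xi$. Let $\hat N$ be the number of groups, and choose one permutation from each, say $\sigma_0,\dots,\sigma_{\hat N-1}$. For even $p$ with $2\le p<\hat N$, define the divided difference

$$\hat M_p=\{(n-1)\tilde\lambda\}^{-p/2}\sum_{s=0}^{p}\frac{\sum_{j=1}^d(Xw_{\sigma_s})_{(j)}^p}{\prod_{0\le t\le p,\ t\ne s}(\hat a_{\sigma_s}-\hat a_{\sigma_t})}. \tag{3.2}$$

**Theorem 1.** *Assume (A-i), (A-ii), (C-i), (C-ii) and ($\star$). Then $P(\hat N=N)\to1$, and*

$$\hat M_p=M_p+O_P(\rho\,\lambda^{1-p/2})\qquad\text{for every even }p\text{ with }2\le p<N .$$

If $k_\omega=O(\lambda)$ for some fixed $\omega>0$, Hölder's inequality shows that $M_p$ is of order $\lambda^{1-p/2}$. Then $\hat M_p/M_p=1+O_P(\rho)$. For continuous scores, three observations determine $M_4$, four determine $M_4,M_6,\dots,M_{22}$, and five determine all even power sums up to $M_{118}$.

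### 3.2 Estimation of the cumulative contribution ratio

For a probability measure $\nu$ on $[0,\infty)$, define

$$\Omega_\nu(k)=\sup\Big\{\int\psi\,d\nu:\ 0\le\psi\le1,\ \psi(0)=0,\ \int_{b>0} b^{-2}\psi(b)\,d\nu(b)\le k\Big\}.$$

Let $\nu_h$ put mass $h_{(j)}^2$ at $|h_{(j)}|$ for each $j$. Such variance-weighted distributions of effects are used in genetics (O'Connor, 2021). We have $\Omega_{\nu_h}(k)=\Omega(k)$, and $\int b^{p-2}d\nu_h=M_p$ for even $p$. This leads to the following procedure.

**[Permutation estimator]**

**(Step 1)** Compute $\tilde\lambda$ and $\hat u$ from $S_D$, and draw $w$.

**(Step 2)** Compute $\hat N$ and the estimates (3.2).

**(Step 3)** Find the smallest $H\in[0,1]$ for which some probability measure $\hat\nu$ on $[0,H]$ satisfies

$$\Big|\int b^{p-2}d\hat\nu-\hat M_p\Big|\le\xi\,\tilde\lambda^{1-p/2}\quad\text{for all even }p\text{ with }4\le p<\hat N .$$

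Take any such $\hat\nu$. If none exists, take the point mass at $0$.

**(Step 4)** Return $\hat\Omega(k)=\Omega_{\hat\nu}(k)$ and $\hat k_\omega=\min\{k:\hat\Omega(k)\ge\omega\}$.

For each $H$, Step 3 is a linear feasibility problem. The smallest $H$ is attained by weak compactness.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$|\hat\Omega(k)-\Omega(k)|\le\frac{4\pi\,k^{1/2}h_{\max}}{N-1}+(k/\lambda)^{1/2}\,o_P(1)\qquad\text{for }k=1,\dots,d,$$

*where the $o_P(1)$ term does not depend on $k$.*

The leading term does not involve the noise level. The theorem gives the following bound for the count.

**Corollary 1.** *In addition, fix $0<\omega<\omega'\le1$. Suppose that $k_{\omega'}=O(\lambda)$ and $k_{\omega'}h_{\max}^2\le K^2$ for a constant $K$. If $13K/(N-1)<\min\{\omega,(\omega'-\omega)/2\}$, then*

$$\Big|\frac{\hat k_\omega}{k_\omega}-1\Big|\le\frac{52K^3}{\omega(\omega'-\omega)(N-1)}+o_P(1).$$

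**Remark 2.** These results describe the limit $d\to\infty$. The constant in the $O_P$ term of Theorem 1 can grow very rapidly with $p$, and we do not claim that factorial accuracy is reached at dimensions met in practice. A single power sum of low degree needs only $p+1$ of the vectors $Xw_\sigma$.

## 4. Lower bounds

Fix any distribution of the scores, and let $\bar N$ be the largest value that $N$ takes with positive probability. Since the scores are nondegenerate, there is a level such that, with positive probability, exactly $\lfloor n/2\rfloor$ scores exceed it. Hence

$$\binom{n}{\lfloor n/2\rfloor}\le\bar N\le n!. \tag{4.1}$$

Let $\phi$ and $\phi_2$ be the densities of $N(0,1)$ and $N(0,2)$. Let $\mathcal F$ be the convex set of probability densities $f\le2\phi_2$. It contains $\phi$. Its members are uniformly sub-Gaussian, with variances in $[\pi/12,4]$. We say that the noise is *of class $\mathcal F$* if its coordinates are independent and each has a density in $\mathcal F$, shifted to mean zero.

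Let $k_*\le d$ be integers with $k_*/d^{1/2}\to\infty$.

**Theorem 3.** *Let $G_0$ and $G_1$ be probability distributions on a compact interval $I$ of length $2B$ whose first $\bar N-1$ moments agree. Then there is a measure $R$ on $I$, not depending on $d$, with total mass*

$$r\le2\sum_{l=1}^{\bar N}\big(120\,B\,n^{11/2}\,\bar N^{-1/2}\big)^l, \tag{4.2}$$

*and there are priors $\Pi_0$ and $\Pi_1$ on models (2.1) with noise of class $\mathcal F$, with the following properties.*

*(i) Under $\Pi_s$, the first $k_*$ loadings are i.i.d. from $(G_s+R)/(1+r)$, and the other loadings are zero.*

*(ii) The total variation distance between the two distributions of $(X,z)$ is at most $7/16+o(1)$.*

By (4.1), the bound (4.2) tends to zero as $n\to\infty$. It also tends to zero as $B\to0$ for fixed $n$. Thus, up to a common contamination, loading distributions with the same first $\bar N-1$ moments cannot be reliably distinguished, however many variables are observed. The priors do not depend on the realized scores.

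Let $\mathcal P_d$ be the set of models with noise of class $\mathcal F$, arbitrary $\mu$, and exactly $k_*$ nonzero loadings, all in $[1/2,1]$. These models satisfy (A-i), (A-ii), (C-i) and (C-ii), with $\rho=d^{1/2}/k_*$ and with constants that do not depend on $n$. The infima below are over all estimators based on $(X,z)$.

**Theorem 4.** *(i) For every even $p\ge\bar N$ there is $c_{n,p}>0$ such that*

$$\liminf_{d\to\infty}\ \inf_{\check M}\ \sup_{\mathcal P_d}P\big(|\check M/M_p-1|\ge c_{n,p}\big)\ge\tfrac14 .$$

*(ii) There is an absolute constant $c>0$ such that, for some sequence $k\le k_*$,*

$$\liminf_{d\to\infty}\ \inf_{\check\Omega}\ \sup_{\mathcal P_d}P\big(|\check\Omega-\Omega(k)|\ge c/\bar N\big)\ge\tfrac14 .$$

Theorems 1, 2 and 4 together answer our question.

**Corollary 2.** *Suppose that the scores have no atoms. For even $p$, the power sum $M_p$ has an estimator that is ratio-consistent uniformly over $\mathcal P_d$ if and only if $p<n!$. Moreover, under ($\star$),*

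$$\max_{1\le k\le d}|\hat\Omega(k)-\Omega(k)|\le\frac{8\pi}{n!-1}+o_P(1)$$

*uniformly over $\mathcal P_d$. No estimator satisfies such a bound with a leading term smaller than $c/n!$.*

## 5. Application to clustering

Suppose that $x_i$ comes from one of two populations with probabilities $\eta_1$ and $\eta_2$, and that the populations differ only in their means $\mu_1$ and $\mu_2$. Then (2.1) holds with

$$\beta=(\eta_1\eta_2)^{1/2}(\mu_1-\mu_2),\qquad z_i\in\{(\eta_2/\eta_1)^{1/2},\,-(\eta_1/\eta_2)^{1/2}\}.$$

Here $k_\omega$ is the number of variables needed to account for the share $\omega$ of the squared distance between the two means.

If the sample contains $n_1$ observations from the first population, then $N=\binom n{n_1}$. Under (C-ii)(b), Theorem 2 applies without the class labels. With six observations from each class, for instance, $N=924$, and the limiting error over $\mathcal P_d$ is less than $0.028$. This holds in the same range $d^{1/2}\ll k_*\ll d$ in which Proposition 2 rules out selecting the variables.

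Theorem 4 applies with $\bar N=\binom n{\lfloor n/2\rfloor}$, which is of order $2^n/n^{1/2}$. Hence the order $n^{1/2}2^{-n}$, attained for balanced samples, cannot be improved even with the labels.

## 6. Conclusion

We determined how much a fixed sample reveals about the sorted loadings of a dominant PC when the noise distributions are unknown. The answer is governed by the number $N$ of rearrangements of the score vector. For continuous scores, the even power sums are estimable exactly below degree $n!$, and the minimax error for the contribution ratio is of order $1/n!$. We have not treated several spikes of comparable size, or the dimension required to approach this limit.

## Appendix: Proofs

### A.1 Proofs for Section 2

In Sections A.1 and A.2, $z$ and $w$ are held fixed, and constants may depend on them.

**Lemma A.1.** *Under (A-i), (A-ii) and (C-i), every fixed polynomial $F$ satisfies*

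$$\mathrm{Var}\Big\{\sum_jF(\beta_{(j)},\varepsilon_{1(j)},\dots,\varepsilon_{n(j)})\Big\}=O(\rho^2\lambda^2).$$

*Proof.* It suffices to treat a monomial $\beta_{(j)}^l\prod_i\varepsilon_{i(j)}^{p_i}$. The covariance of terms $j$ and $j'$ is

$$\beta_{(j)}^l\beta_{(j')}^l\Big\{\prod_iE(\varepsilon_{i(j)}^{p_i}\varepsilon_{i(j')}^{p_i})-\prod_iE(\varepsilon_{i(j)}^{p_i})E(\varepsilon_{i(j')}^{p_i})\Big\}.$$

Replacing one factor at a time bounds its absolute value by $C\sum_i|\mathrm{Cov}(\varepsilon_{i(j)}^{p_i},\varepsilon_{i(j')}^{p_i})|$. Sum over $j,j'$ and apply (A-ii). ∎

*Proof of Proposition 1.* Lemma A.1, applied to each entry, gives

$$(n-1)S_D=Luu^T+\mathrm{tr}(\Psi)P_n+O_P(\rho\lambda).$$

Regard $S_D$ as an operator on the orthogonal complement of $1_n$. Subtracting a multiple of the identity on this space changes neither $\hat u$ nor $\tilde\lambda$. The claims now follow from Weyl's inequality and the Davis–Kahan theorem. ∎

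*Proof of Proposition 2.* (i) The rows $y_j^T$ of $XP_n$ are independent, Gaussian with covariance $P_n$, and have bounded means. For each fixed $A>0$, the events $\|y_j-(A+1)u\|\le1/2$ therefore have probability at least some $c_A>0$. By Proposition 1, with probability tending to one, at least $c_Ad/2$ indices satisfy $y_j^T\hat u\ge A$, and hence $\tilde h_{(j)}^2\ge A^2/(2L)$.

Since $L=o(d)$, this gives $\tilde k_\omega\le1+2L/A^2$. On the other hand, $k_\omega\ge\omega/h_{\max}^2$, which is at least a constant multiple of $\lambda$. Let $A\to\infty$.

(ii) Given $(X,z)$, the loadings are independent, with posterior means $q_j$. We have $q_j\le\min\{1,q\ell_j/(1-q)\}$, where $\ell_j$ is the likelihood ratio of row $j$. Its distribution given $\beta_{(j)}=1$ does not depend on $d$. By dominated convergence,

$$E(q_j^2)=E(\beta_{(j)}q_j)=qE(q_j\mid\beta_{(j)}=1)=o(q).$$

Thus $E\{(\check h^T\beta)^2\}\le\sum_jE(q_j^2)+1=o(dq)$, whereas $\lambda/(dq)\to1$ in probability. ∎

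### A.2 Proofs for Section 3

*Proof of Theorem 1.* Put $a_\sigma=w_\sigma^Tu$. We first show that these numbers take exactly $N$ values, almost surely. As $\sigma$ varies, $w_\sigma^Tz$ runs through the numbers $w^Tz'$, where $z'$ is a rearrangement of $z$. Each is a linear form in the $\tau_s$.

In case (a), its coefficients are $z'_{2s-1}-z'_{2s}$. The $n(n-1)$ differences $z_i-z_{i'}$ with $i\ne i'$ are almost surely distinct, so the coefficients determine $z'$. In the other case, the coefficient vector is $P_nz'$, which again determines $z'$. Distinct linear forms take distinct values almost surely.

By Proposition 1, $\hat a_\sigma-a_\sigma=O_P(\rho)$. Under ($\star$), the groups therefore coincide with the level sets of $a_\sigma$ with probability tending to one. We work on this event, where $\hat N=N$.

Let $e_j=\sum_iw_i\varepsilon_{i(j)}$. By (3.1) and Lemma A.1, simultaneously for the finitely many $\sigma$,

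$$\sum_j(Xw_\sigma)_{(j)}^p=\sum_{l=0}^pA_l\,a_\sigma^l+O_P(\rho\lambda),\qquad A_l=\binom pl\|P_nz\|^l\sum_j\beta_{(j)}^lE(e_j^{p-l}). \tag{A.1}$$

Here $A_p=L^{p/2}M_p$, and $A_l=O(\lambda)$ for $l\ge2$ by (C-i) and (A-i). In case (b), $A_1=O(\lambda)$ as well. In case (a), $-w$ is a rearrangement of $w$, so $e_j$ is symmetric about zero. Since $p-1$ is odd, $A_1=0$.

Let $\hat c_s=\prod_{0\le t\le p,\,t\ne s}(\hat a_{\sigma_s}-\hat a_{\sigma_t})^{-1}$, which is $O_P(1)$. By Lagrange interpolation, $\sum_s\hat c_s\hat a_{\sigma_s}^l$ equals $0$ for $0\le l<p$ and equals $1$ for $l=p$. In particular $A_0$, which may be of order $d$, cancels exactly. For $l\ge1$, replacing $\hat a_{\sigma_s}^l$ by $a_{\sigma_s}^l$ changes the sum by $O_P(\rho)$. Hence (A.1) gives

$$\{(n-1)\tilde\lambda\}^{p/2}\hat M_p=L^{p/2}M_p+O_P(\rho\lambda).$$

Proposition 1 and the bound $M_p\le h_{\max}^{p-2}=O(\lambda^{1-p/2})$ complete the proof. ∎

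Write $W_2$ for the quadratic Wasserstein distance.

**Lemma A.2.** *For compactly supported probability measures $\nu,\nu'$ on $[0,\infty)$,*

$$|\Omega_\nu(k)-\Omega_{\nu'}(k)|\le2k^{1/2}W_2(\nu,\nu').$$

*Proof.* Let $(b,b')$ be an optimal coupling, and let $\psi$ be admissible for $\nu$. Expressions containing $\psi(b)$ are taken as zero when $b=0$. The function

$$\psi'(b')=E\big[\psi(b)\min\{1,b'^2/b^2\}\mid b'\big]$$

is admissible for $\nu'$. Since $1-\min\{1,t^2\}\le2|1-t|$ for $t\ge0$,

$$E\psi(b)-E\psi'(b')\le2E\{\psi(b)|b-b'|/b\}\le2\big[E\{\psi(b)/b^2\}\big]^{1/2}W_2\le2k^{1/2}W_2 .$$

Take the supremum over $\psi$, and then exchange $\nu$ and $\nu'$. ∎

The next lemma is a form of Jackson smoothing. Kong and Valiant (2017) give a related bound for $W_1$.

**Lemma A.3.** *If two probability measures on $[0,B]$ have the same even moments of order at most $D$, their $W_2$ distance is at most $2\pi B/(D+2)$.*

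*Proof.* Symmetrize both measures on $[-B,B]$, so that all moments up to order $D$ agree. Represent them as the laws of $B\cos\vartheta$ and $B\cos\vartheta'$. Let $U$ be an independent angle with the Fejér–Korovkin density, proportional to

$$\Big|\sum_{s=0}^D\sin\Big(\frac{(s+1)\pi}{D+2}\Big)e^{\mathrm isU}\Big|^2 .$$

This density is an even trigonometric polynomial of degree $D$, and $E\cos U=\cos\{\pi/(D+2)\}$.

For every integer $t\ge0$, we have $E\cos\{t(\vartheta+U)\}=E\cos(t\vartheta)\,E\cos(tU)$. This vanishes for $t>D$. For $t\le D$ it is unchanged when $\vartheta'$ replaces $\vartheta$, because $\cos(t\vartheta)$ is a polynomial of degree $t$ in $\cos\vartheta$. Hence $B\cos(\vartheta+U)$ and $B\cos(\vartheta'+U)$ have the same law. Moreover,

$$E\{\cos(\vartheta+U)-\cos\vartheta\}^2\le2-2E\cos U\le\pi^2/(D+2)^2,$$

and likewise for $\vartheta'$. The triangle inequality gives the bound for the symmetrized measures. Taking absolute values does not increase $W_2$. ∎

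*Proof of Theorem 2.* By Theorem 1, Proposition 1 and ($\star$), with probability tending to one, $\hat N=N$ and $\nu_h$ satisfies the constraints of Step 3. Then $\hat\nu$ is supported on $[0,h_{\max}]$.

Dilate both measures by $\lambda^{1/2}$. The dilated measures lie on $[0,B_d]$, where $B_d=\lambda^{1/2}h_{\max}=O(1)$. Their even moments of order at most $N-3$ differ by $O_P(\xi)$. We claim that

$$\lambda^{1/2}W_2(\hat\nu,\nu_h)\le\frac{2\pi B_d}{N-1}+o_P(1). \tag{A.2}$$

Otherwise there would be a deterministic sequence of such pairs, with moment differences tending to zero, that exceeds the bound by a fixed amount. Along a subsequence, $B_d$ converges and both measures converge weakly. Since $W_2$ is weakly continuous on a compact interval, the limits contradict Lemma A.3 with $D=N-3$.

The theorem follows from (A.2) and Lemma A.2. ∎

*Proof of Corollary 1.* Put $\Delta=13K/(N-1)$ and $k_\pm=k_{\omega\pm\Delta}$. Since $4\pi<13$, with probability tending to one $|\hat\Omega(k)-\Omega(k)|\le\Delta$ for all $k\le k_{\omega'}$. Then both $\hat k_\omega$ and $k_\omega$ lie in $[k_-,k_+]$.

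From $\Omega(k_{\omega'})-\Omega(k_+-1)\ge(\omega'-\omega)/2$ we obtain $h_{o(k_+)}^2\ge(\omega'-\omega)/(2k_{\omega'})$. Since $\Omega(k_+-1)-\Omega(k_-)\le2\Delta$,

$$k_+-k_-\le1+\frac{4\Delta k_{\omega'}}{\omega'-\omega}.$$

Finally, $k_\omega\ge\omega/h_{\max}^2\ge\omega k_{\omega'}/K^2$, and $k_\omega\to\infty$ by (C-i). ∎

### A.3 Proofs for Section 4

The construction combines three classical ideas:

- A product of directional derivatives is invisible to the corresponding projections, as in tomography (Smith, Solmon and Wagner, 1977).
- Finite exchangeable laws are signed mixtures of i.i.d. laws (Kerns and Székely, 2006).
- Moment-matching priors give lower bounds for nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

**Lemma A.4.** *Let $G_0,G_1$ be as in Theorem 3. Put $g_0=G_0-G_1$, and let $g_l$ be the signed measure with density $b\mapsto g_{l-1}((-\infty,b])$. For $1\le l\le\bar N$, the measure $g_l$ is supported on $I$, and*

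$$\|g_l\|\le2\{\pi eB/(2\bar N)\}^l .$$

*Proof.* The density of $g_l$ at $b$ is $\int_{t\le b}(b-t)^{l-1}dg_0(t)/(l-1)!$. It vanishes outside $I$, because $g_0$ annihilates the polynomials of degree less than $\bar N$. Integration by parts shows that $\|g_l\|$ is the supremum of $|\int F\,dg_0|$ over $F\in C^l(I)$ with $|F^{(l)}|\le1$.

For $l<\bar N$, Jackson's theorem (Cheney, 1966, Chapter 4) states that every such $F$ is uniformly within

$$(\pi B/2)^l\,(\bar N-l)!/\bar N!$$

of a polynomial of degree less than $\bar N$. For $l=\bar N$, the same bound follows from Taylor's theorem at the midpoint of $I$. Now use $\|g_0\|\le2$ and $\bar N!/(\bar N-l)!\ge(\bar N!)^{l/\bar N}\ge(\bar N/e)^l$. ∎

Let $\Phi=\phi^{\otimes n}$. Let $\mathrm{Sym}$ denote the average of a function over all permutations of its $n$ arguments.

**Lemma A.5.** *For each multi-index $\alpha=(\alpha_1,\dots,\alpha_n)$ of degree $l=|\alpha|\ge1$, there is a finitely supported signed measure $\gamma_\alpha$ on $\mathcal F$ such that*

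$$\int f^{\otimes n}d\gamma_\alpha(f)=\mathrm{Sym}(\partial^\alpha\Phi),\qquad\gamma_\alpha(\mathcal F)=0,\qquad\|\gamma_\alpha\|\le(2l)^{l/2}(2n^3)^l .$$

*Proof.* The inequality $|He_t(x)|\le(t!)^{1/2}e^{x^2/4}$ for Hermite polynomials (Indritz, 1961) gives $|\phi^{(t)}|\le(2\cdot t!)^{1/2}\phi_2$. For $t\ge1$, the functions $f_t^\pm=\phi_2\pm(2\cdot t!)^{-1/2}\phi^{(t)}$ therefore belong to $\mathcal F$, and

$$\phi^{(t)}=(t!/2)^{1/2}\{(f_t^+-\phi)-(f_t^--\phi)\}.$$

Let $q\le\min\{l,n\}$ be the number of nonzero $\alpha_i$. Then $\mathrm{Sym}(\partial^\alpha\Phi)$ is a linear combination of functions

$$\mathrm{Sym}\{(f_1-\phi)\otimes\dots\otimes(f_q-\phi)\otimes\phi^{\otimes(n-q)}\},\qquad f_1,\dots,f_q\in\mathcal F. \tag{A.3}$$

The absolute values of the coefficients sum to at most $2^{q/2}(\prod_i\alpha_i!)^{1/2}\le(2l)^{l/2}$.

For $s\in[0,1/n]^q$, the density $f_s=\phi+\sum_is_i(f_i-\phi)$ lies in $\mathcal F$ by convexity. The function (A.3) equals

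$$\frac{(n-q)!}{n!}\,\partial_{s_1}\cdots\partial_{s_q}f_s^{\otimes n}\Big|_{s=0}.$$

Markov's inequality gives $|F'(0)|\le2n^3\max_{[0,1/n]}|F|$ for polynomials $F$ of degree at most $n$. By the Hahn–Banach and Carathéodory theorems, the functional $F\mapsto F'(0)$ on these polynomials is integration against a finitely supported signed measure on $[0,1/n]$ of norm at most $2n^3$. Using this measure in each $s_i$ represents (A.3) as a signed mixture of the $f_s^{\otimes n}$, with norm at most $(2n^3)^q$.

This proves the representation and the norm bound. Integrating the representation over $\mathbb R^n$ gives $\gamma_\alpha(\mathcal F)=0$. ∎

*Proof of Theorem 3.* Unless stated otherwise, sums over $\alpha$ run over $1\le|\alpha|\le\bar N$. There are at most $n^l$ multi-indices of degree $l$.

*Step 1: the priors.* Put

$$C_l=(4e\bar Nn/l)^{l/2},\qquad V_l=(3n)^lC_l,\qquad\Gamma_\alpha=g_{|\alpha|}\otimes\gamma_\alpha .$$

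Each $\Gamma_\alpha$ is a signed measure on $I\times\mathcal F$, and its first marginal is zero. Let $R$ be the first marginal of $\sum_\alpha V_{|\alpha|}|\Gamma_\alpha|$, and let $r$ be its mass. Lemmas A.4 and A.5 give

$$r\le2\sum_{l=1}^{\bar N}\big\{3\pi e(8e)^{1/2}Bn^{11/2}\bar N^{-1/2}\big\}^l,$$

which implies (4.2).

For $s=0,1$ and $\theta$ in the box $\Theta=\prod_\alpha[-V_{|\alpha|},V_{|\alpha|}]$, define

$$Q_{s,\theta}=\frac1{1+r}\Big\{G_s\otimes\delta_\phi+\sum_\alpha\big(V_{|\alpha|}|\Gamma_\alpha|+\theta_\alpha\Gamma_\alpha\big)\Big\},$$

where $\delta_\phi$ is the point mass at $\phi$. This is a probability measure, and its first marginal is $(G_s+R)/(1+r)$ for every $\theta$.

Under $\Pi_s$, draw $\theta$ uniformly from $\Theta$. Draw $(\beta_{(j)},f_j)$ independently from $Q_{s,\theta}$ for $j\le k_*$, and put $(\beta_{(j)},f_j)=(0,\phi)$ for $j>k_*$. Independently draw $m\sim N_d(0,d^2I_d)$, and set

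$$x_{i(j)}=m_{(j)}+z_i\beta_{(j)}+e_{i(j)}, \tag{A.4}$$

where the $e_{i(j)}$ are independent with densities $f_j$. Absorbing the mean of $f_j$ into $\mu_{(j)}$ gives a model (2.1) with noise of class $\mathcal F$. This proves (i).

*Step 2: the resolvent.* Fix $z$ with $N\le\bar N$, and put $v=P_nz$. Let $\mathcal O$ be the set of the $N$ rearrangements of $v$. For $t\in\mathbb C^n$, define coefficients $c_\alpha=c_\alpha(v)$ by

$$\mathcal R(T,t)=T^{\bar N-N}\prod_{v'\in\mathcal O}(T-v'^Tt)=T^{\bar N}+\sum_\alpha c_\alpha t^\alpha T^{\bar N-|\alpha|}.$$

The product is the Lagrange resolvent of the linear form $v^Tt$. The polynomial $\mathcal R$ is symmetric in $t$, and $\mathcal R(v^Tt,t)=0$ identically.

For a signed measure $Q$ on $I\times\mathcal F$, write

$$(\mathcal K_vQ)(y)=\int\prod_{i=1}^nf(y_i-bv_i)\,dQ(b,f).$$

Let $\Phi_0=\Phi$ and $\Phi_l=\sum_{|\alpha|=l}c_\alpha\partial^\alpha\Phi$. Each $\Phi_l$ is symmetric, so Lemma A.5 gives

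$$\mathcal K_v\Big(g_0\otimes\delta_\phi+\sum_\alpha c_\alpha\Gamma_\alpha\Big)(y)=\sum_{l=0}^{\bar N}\int\Phi_l(y-bv)\,dg_l(b).$$

Integrate the $l$th term by parts $\bar N-l$ times. There are no boundary terms, by Lemma A.4. The sum becomes

$$\int\sum_{l=0}^{\bar N}\{(v^T\nabla)^{\bar N-l}\Phi_l\}(y-bv)\,dg_{\bar N}(b)=\int\{\mathcal R(v^T\nabla,\nabla)\Phi\}(y-bv)\,dg_{\bar N}(b)=0 .$$

With $c(v)=(c_\alpha)_\alpha$, we conclude that

$$\mathcal K_vQ_{0,\theta+c(v)}=\mathcal K_vQ_{1,\theta}\qquad\text{whenever }\theta\text{ and }\theta+c(v)\text{ lie in }\Theta. \tag{A.5}$$

*Step 3: the size of the shift.* Suppose that $\|v\|^2\le4(n-1)$. By symmetry,

$$\sum_{v'\in\mathcal O}v'=0,\qquad\sum_{v'\in\mathcal O}v'v'^T=\frac{N\|v\|^2}{n-1}P_n .$$

If $|t_1|=\dots=|t_n|=1$, it follows that $\sum_{v'}|v'^Tt|^2\le4\bar Nn$. For complex $a$, we have $|1-a|^2\le\exp(-2\,\mathrm{Re}\,a+|a|^2)$. Hence, for complex $\zeta$,

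$$\Big|\prod_{v'\in\mathcal O}(1-\zeta\,v'^Tt)\Big|\le\exp(2\bar Nn|\zeta|^2).$$

For $|\alpha|=l$, the coefficient of $\zeta^lt^\alpha$ in this product is $c_\alpha$. Cauchy's estimate with $|\zeta|^2=l/(4\bar Nn)$ gives $|c_\alpha|\le C_l$. The uniform distributions on $\Theta$ and $\Theta+c(v)$ therefore have total variation distance at most

$$\sum_\alpha\frac{|c_\alpha|}{2V_{|\alpha|}}\le\frac12\sum_{l\ge1}3^{-l}=\frac14 . \tag{A.6}$$

*Step 4: comparison of the data.* Let $X'$ be defined by (A.4) with $v_i$ in place of $z_i$. Given $(z,\theta)$, the first $k_*$ rows of $X'-m1_n^T$ are i.i.d. with density $\mathcal K_vQ_{s,\theta}$. The other rows and $m$ are independent of them and have the same law under both priors.

By (A.5) and (A.6), the two conditional laws of $X'$ given $z$ are within $1/4$ in total variation whenever $\|v\|^2\le4(n-1)$. Since $E\|v\|^2=n-1$, this event has probability at least $3/4$. Hence the two laws of $(X',z)$ are within $1-(3/4)^2=7/16$, for every $d$.

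Finally, $X$ is obtained from $X'$ by replacing $m$ with $m+\bar z\beta$, where $\bar z=1_n^Tz/n$. Under either prior, the laws of $(X,z)$ and $(X',z)$ are therefore within $E(|\bar z|\,\|\beta\|)/d=O(d^{-1/2})$. This proves (ii). ∎

*Proof of Theorem 4.* Apply Theorem 3 with $I=[1/2,1]$, so that both priors are supported on $\mathcal P_d$. By (4.1) and (4.2), $r$ is bounded by an absolute constant. Write $\bar G_s=(G_s+R)/(1+r)$. Since $\bar N\ge3$, the two distributions have a common second moment $m_2\in[1/4,1]$.

We use the following testing argument. Suppose that a target is at least $t_0-o_P(1)$ under $\Pi_0$ and at most $t_1+o_P(1)$ under $\Pi_1$, where $t_0>t_1$. Comparing an estimator with $(t_0+t_1)/2$ gives a test between the priors. By Theorem 3(ii), under one of them the estimator errs by at least $(t_0-t_1)/3$ with probability at least $9/32-o(1)$.

We also use the duality theorem of polynomial approximation. If a continuous $F$ has uniform distance $a>0$ on $I$ from the polynomials of degree less than $\bar N$, then there are probability distributions $G_0,G_1$ on $I$ with the same first $\bar N-1$ moments and $\int F\,d(G_0-G_1)=2a$.

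(i) Take $F(b)=b^p$, for which $a>0$ because $p\ge\bar N$. Under $\Pi_s$, the law of large numbers gives

$$k_*^{p/2-1}M_p\to m_2^{-p/2}\int b^p\,d\bar G_s$$

in probability. The two limits are positive and distinct, so the testing argument applies.

(ii) Let $\mathcal E_D$ be the error of best uniform approximation of $|y|$ on $[-1,1]$ by polynomials of degree at most $D$. Bernstein (1914) proved that $D\mathcal E_D$ has a positive limit. Hence $\mathcal E_{\bar N-1}\ge c'/\bar N$ for an absolute constant $c'>0$.

Take $F(b)=|b-3/4|$, for which $a=\mathcal E_{\bar N-1}/4$. By averaging with their reflections, we may assume that $G_0$ and $G_1$ are symmetric about $3/4$. With $y=b-3/4$, put

$$J(b)=(b^2-\tfrac9{16})_+=\tfrac12y(y+\tfrac32)+\tfrac12y|y|+\tfrac34|y| .$$

The first term is quadratic and the second is odd in $y$, so

$$\int J\,d(\bar G_0-\bar G_1)=\frac{3\,\mathcal E_{\bar N-1}}{8(1+r)} . \tag{A.7}$$

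Let $\kappa=\bar G_0((3/4,1])$, which is positive by (A.7), and let $k=\lceil\kappa k_*\rceil$. For every vector of loadings,

$$\lambda\,\Omega(k)\le\tfrac9{16}k+\sum_{j\le k_*}J(\beta_{(j)}).$$

Under $\Pi_0$, the number of loadings above $3/4$ is $k+o_P(k_*)$, so equality holds up to $o_P(k_*)$. Under both priors, $\lambda/k_*\to m_2$ in probability. The testing argument therefore applies to $\Omega(k)$ with

$$t_s=\frac1{m_2}\Big(\tfrac9{16}\kappa+\int J\,d\bar G_s\Big).$$

By (A.7), $(t_0-t_1)/3\ge\mathcal E_{\bar N-1}/\{8(1+r)\}\ge c/\bar N$. ∎

*Proof of Corollary 2.* Here $N=\bar N=n!$ almost surely. Theorems 1 and 2 hold along every sequence of models in $\mathcal P_d$. After integrating over $(z,w)$, their conclusions in probability therefore hold uniformly over $\mathcal P_d$.

On this class, $M_p$ is of order $\lambda^{1-p/2}$, and $k_*h_{\max}^2\le k_*/\lambda\le4$. This gives ratio-consistency for $p<n!$, and the stated bound for $k\le k_*$. For $k>k_*$, we have $\Omega(k)=\Omega(k_*)=1$ and $\hat\Omega(k_*)\le\hat\Omega(k)\le1$, so the error is no larger than at $k_*$. The converse statements are Theorem 4. ∎
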